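\documentclass[oribibl]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\def\er{Erd\H{o}s-R\'{e}nyi }
\def\lpa{\textsc{Max-LPA}}
\def\Po{\mathrm{Po}}

\title{On the Inter-Cluster Density Tolerated by a Label Propagation Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many edges between communities the label propagation
algorithm \lpa\ can withstand. Kothapalli, Pemmaraju and Sardeshmukh analyzed it
on clustered \er graphs with intra-cluster probability $p\ge n^{-1/4+\epsilon}$
and inter-cluster probability $p'=O(p^2)$, and asked whether $p'$ may be a
constant fraction of $p$. We show that it may. We treat a fixed number of
clusters of comparable size and density, with $p=n^{\alpha-1+o(1)}$ for any
$\alpha\in(1/2,1)$ outside an explicit sequence $3/4,5/8,19/34,\ldots$. Our main
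result gives three explicit conditions under which \lpa\ recovers every cluster
exactly in a bounded number of rounds. For identical clusters they hold whenever
$p'\le(1-\epsilon)p$. For two clusters of the same density and any proportions
they are also necessary, apart from boundary cases. The number of rounds is
determined up to an additive two.
\end{abstract}

\section{Introduction}
A community in a network is a set of nodes that are linked to one another more
densely than to the remaining nodes. \textit{Label propagation}, proposed by
Raghavan, Albert and Kumara~\cite{rak}, is one of the simplest ways of looking
for communities. Nodes start with distinct labels and repeatedly copy the label
that is most common around them. Nodes that finish with the same label are
reported as a community. In the variant \lpa\ all nodes update at once and ties
go to the larger label.

Kothapalli, Pemmaraju and Sardeshmukh~\cite{kps} began the rigorous study of
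\lpa. In their model a cluster has $n_i$ nodes and edge probability $p_i$, and
nodes of different clusters are joined with probability $p'$. Their main theorem
says that the clusters are recovered if (i) $n_ip_i^2>8np'$ and (ii)
$n_ip_i^4>C\log n$. When $p_i\to0$, condition (i) lets only a vanishing fraction
of the edges leave a cluster. They asked whether, given more rounds, $p'$ could
be of the same order as the $p_i$, and whether the clusters could be sparser.

Our goal is to find the true limit on $p'$, at densities well below (ii). The
obstacle is that every round uses the same edges. This has a real effect: the
neighbors that a node converts in one round can hand its label back in the next.
We record this \textit{echo} exactly. We then show that, apart from the echo and
a few exceptional nodes, each round behaves as if it were run on a fresh random
graph. The error is small enough to follow a tiny initial advantage through any
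bounded number of rounds.

\subsection{Preliminaries}\label{sub:pre}
We write $N(x)$ for the neighborhood of $x$ and $N'(x)=N(x)\cup\{x\}$. Initial
labels are independent and uniform in $[0,1]$. We identify a label with the node
at which it starts, and call larger labels \textit{better}. Let $\ell_t(x)$ be
the label of $x$ after round $t$. The sets $S_t(h)=\{x:\ell_t(x)=h\}$ are the
\textit{classes} at time $t$. The \textit{count} of $h$ at $x$ in round $t+1$ is
$|N'(x)\cap S_t(h)|$. In \lpa, $\ell_{t+1}(x)$ is the best label of maximum
count.

The \textit{clustered \er graph} has a partition $\Pi=(V_1,\ldots,V_k)$ of its
$n$ nodes, with $|V_i|=n_i$. A node of $V_i$ and a node of $V_j$ are joined
independently with probability $p_{ij}$, where $p_{ii}=p_i$ and $p_{ij}=p'$ for
$i\ne j$. Throughout, $k$ and $\alpha\in(1/2,1)$ are fixed, and for some $p=p(n)$
\begin{equation}\label{eq:model}
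d:=np=n^{\alpha+o(1)},\quad \frac{n_i}{n}\to\nu_i>0,\quad
\frac{p_i}{p}\to c_i>0,\quad \frac{p'}{p}\to c'\in[0,\min_i c_i).
\end{equation}

Let $L=\log n$. The letter $c$ denotes a positive constant that may vary. We
write $f\lesssim g$ if $f\le n^{o(1)}g$, and $f\ll g$ if $f\le n^{-c}g$. A
quantity is \textit{negligible} if it is $n^{-\omega(1)}$. An event holds
\textit{a.a.s.}\ if its probability tends to 1, and \textit{w.o.p.}\ if it fails
with negligible probability. Union bounds over polynomially many w.o.p.\ events
are left implicit. The indicator of a statement $E$ is $[E]$.

We use two standard estimates. Let $Y$ be a sum of $[0,1]$-valued functions
$Y_i$ of independent random variables, where each variable affects at most $r$
of the $Y_i$. Finner's inequality~\cite{finner} gives
$E[e^{sY}]\le\prod_iE[e^{srY_i}]^{1/r}$, so the Chernoff bounds hold with the
exponent divided by $r$. Thus, if $r\lesssim1$, then w.o.p.
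\begin{equation}\label{eq:conc}
|Y-E[Y]|\lesssim 1+\sqrt{E[Y]}.
\end{equation}
We mostly use this with $r=2$, for sums over nodes $x$ of functions of the edges
at $x$. Next, let $Y$ be a sum of independent indicators with means at most
$q\ll1$, and let $m=E[Y]\gg1$. The local Poisson approximation~\cite{bj} gives
\begin{equation}\label{eq:poi}
\Pr[Y=s]=(1+O(qL^2))\Pr[\Po(m)=s]\qquad\mbox{for }|s-m|=O(L\sqrt m).
\end{equation}
Hence for $s=m+z\sqrt m$ with $1\le z=O(L)$,
\begin{equation}\label{eq:tail}
\Pr[Y\ge s]=\Theta(e^{-z^2/2}/z),\qquad \Pr[Y=s]=\Theta(z/\sqrt m)\Pr[Y\ge s].
\end{equation}

\subsection{Results}\label{sub:res}
Let $\alpha_1=1$, $\alpha_2=3/4$ and
$$\alpha_t=\frac{(3/2)^{t-1}-1}{2(3/2)^{t-1}-5/2}\qquad(t\ge3).$$
The sequence $1,\frac34,\frac58,\frac{19}{34},\frac{65}{122},\ldots$ decreases
to $\frac12$. We assume that $\alpha$ is not in it, and define $T\ge2$ by
$\alpha_T<\alpha<\alpha_{T-1}$. Put
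$$D_i=\sum_jn_jp_{ij},\qquad Q_{ij}=\sum_mn_mp_{im}p_{mj},\qquad
\Gamma_i=\frac{p_i}{\sqrt{Q_{ii}}}\sum_jn_jp_{ij}^2D_j ,$$
and consider the following inequalities, for all $i\ne j$:
\begin{align}
n_ip_i(p_i-p')&>n_jp'(p_j-p'),\tag{A}\\
(\Gamma_i/\Gamma_j)^{(3/2)^s}&>p'/p_j\qquad(s=0,1,\ldots,T-3),\tag{B}\\
n_ip_i&>n_jp'.\tag{C}
\end{align}
In each of them the right side divided by the left side has a limit. We say that
the inequality \textit{holds} if this limit is below 1, and is \textit{reversed}
if it is above 1. Our results, stated formally in Theorem~\ref{thm:main}, are as
follows.
\begin{itemize}
\item If (A), (B) and (C) hold, then a.a.s.\ \lpa\ converges to $\Pi$, and it
takes between $T$ and $T+2$ rounds. The conditions hold for every $p'=o(p)$. For
clusters of equal size and density $p$ they hold for every $p'\le(1-\epsilon)p$.
This answers the question of~\cite{kps} about $p'$ in our range of densities.
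\item The conditions are sharp. For two clusters satisfying (A), reversing (B)
or (C) makes one label take over the whole graph, apart from boundary cases. If
the two clusters have the same density, this determines exactly when \lpa\
succeeds.
\item The average degree may be as small as $n^{1/2+\epsilon}$, compared with
$n^{3/4+\epsilon}$ in~\cite{kps} and, for one cluster, $n^{5/8+\epsilon}$
in~\cite{klmp}.
\end{itemize}
Unlike~\cite{kps}, we require a bounded number of comparable clusters, and we
claim only a success probability of $1-o(1)$.

\subsection{Related Work}
The closest work is by Kiwi, Lichev, Mitsche and Pra\l at~\cite{klmp}. They
consider a single cluster $G(n,p)$ and break ties at random after the first
round. They prove consensus in five rounds for $np\ge n^{5/8+\epsilon}$, and note
that their conclusion covers the tie rule of \lpa\ when $np/n^{2/3}\to\infty$.
They expect an extension to $n^{1/2+\epsilon}$, and they know of no direct
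transfer to several clusters. We take from them the idea that the largest class
after one round leads by a small random margin which later rounds amplify. Our
Lemma~\ref{lem:first} is a clustered version of their gap estimate.

Knierim, Lengler, Pfister, Schaller and Steger~\cite{knierim} showed that \lpa\
fails to reach consensus on $G(n,p)$ even for degrees $n^{\epsilon}$, for some
$\epsilon>0$. This refuted the conjecture of~\cite{kps} that logarithmic degrees
suffice. Clementi et al.~\cite{clementi} analyzed a related protocol on clustered
graphs whose edges change over time.

For majority dynamics with two opinions, Goel and Sah~\cite{gs} follow a small
lead through any bounded number of rounds by revealing opinion histories and
degrees. We also reveal histories, but we have polynomially many labels and use
a coupling in place of their enumeration formulas. Running a constrained
birth-and-death process inside a free one, as we do, is a standard device; see
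for example~\cite{ffg}. Finishing with a pseudo-randomness argument is also
standard~\cite{cklt,klmp}.

\section{Analysis of \lpa\ in the First Round}\label{sec:first}
We begin with the scales of the process. Let $\lambda_{-1}=\lambda_0=1$,
$\lambda_1=np^2$, and $\lambda_{t+1}=\lambda_t^{3/2}$ for $t\ge1$. Let
$$\mu_t=\lambda_t/d,\qquad J=\max\{1,n/d^{3/2}\},\qquad \sigma_t=J\mu_t,\qquad
\varepsilon_t=\lambda_{t-1}\mu_t=\lambda_t\mu_{t-1}.$$
Up to logarithms, a largest class at time $t$ will have $n\mu_t$ nodes and a
relative lead of $\sigma_t$, and we will compute round $t+1$ with relative error
$\varepsilon_t$. Note that $\mu_1=p$ and $\sigma_1=\max\{p,d^{-1/2}\}$. The
exponent of $\sigma_t$ changes sign at $\alpha=\alpha_t$. We have
\begin{equation}\label{eq:scales}
\begin{gathered}
\sigma_{T-1}\ll1\ll\sigma_T,\qquad
\varepsilon_t\ll\sigma_{t+1}\quad(1\le t\le T-2),\\
\lambda_t\le d^{3/5}\quad(2\le t\le T-2).
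\end{gathered}
\end{equation}
Indeed, $\varepsilon_1=p\ll\sigma_2$. If $2\le t\le T-2$ then $\alpha<5/8$, so
$J\gg d^{1/10}$. Then $\lambda_t^{3/2}\le d/J$ gives $\lambda_t\le d^{3/5}$, and
$\varepsilon_t/\sigma_{t+1}=\lambda_t^{1/6}/J\ll1$.

The $\lceil L^2/p\rceil$ best nodes are called \textit{seeds} and form the set
$Z$. \textit{Family} $a$ is the set of labels that start in $V_a$. The
\textit{rank} $r(h)$ is the position of $h$ in its family, starting from the
best. The \textit{intensity} of $h$ in $V_i$ at time $t$ is
$$I_t(h,i)=\sum_jp_{ij}|S_t(h)\cap V_j| .$$
The \textit{leader} $h_a$ is the label of family $a$ that maximizes $I_1(h,a)$.
For $h$ in family $a$ let
$$X_h=\log\frac{I_1(h_a,a)}{I_1(h,a)},\qquad\mbox{and let}\qquad
B_a=\frac{1}{n_aQ_{aa}}\sum_jn_jp_{aj}^2D_j=\Theta(p).$$

By Chernoff bounds, w.o.p.\ every node of $V_i$ has $n_jp_{ij}+o(d)$ neighbors in
$V_j$, every node has between 1 and $O(L^2)$ neighbors in $Z$, and any two nodes
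have $O(\lambda_1)$ common neighbors. In particular only seeds survive the first
round as labels.

\begin{lemma}\label{lem:first}
W.o.p., for every seed $h$ of family $a$ and rank $r$, and every $j$,
\begin{equation}\label{eq:basin}
|S_1(h)\cap V_j|=n_jp_{aj}\,e^{-(1+O(1/L))rD_j/n_a}+O(L^3\sigma_1d).
\end{equation}
Hence $I_1(h_a,a)=(1+o(1))Q_{aa}$, $I_1(h,i)\le Q_{ia}+o(\lambda_1)$, and
\begin{equation}\label{eq:X}
\begin{aligned}
X_h&\ge c\min\{1,rp\}-O(L^3\sigma_1),\\
X_h&=(1+o(1))B_ar+O(L^3\sigma_1)\quad\mbox{if }rp=o(1).
\end{aligned}
\end{equation}
Moreover, a.a.s.\ $X_h\ge\sigma_1/L^6$ for every label $h$ that is not a leader.
\end{lemma}
\begin{proof}
Expose the order of the labels. W.o.p.\ the number $m_i$ of nodes of $V_i$ better
than $h$ is $rn_i/n_a+O(r/L+L^3)$. The nodes of $V_j\setminus Z$ take label $h$
independently, each with probability $p_{aj}\prod_i(1-p_{ij})^{m_i}$, and
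$S_1(h)$ contains $O(L^2)$ seeds. A Chernoff bound gives (\ref{eq:basin}).
Summing with weights $p_{ij}$ gives the estimates for $I_1$ and $X_h$.

For the last claim, suppose first that $p\ge L^3d^{-1/2}$, so that $\sigma_1=p$.
Ignoring seeds, the expectation of $I_1(h,a)$ for any rank $r\ge2$ is at most
$1-cp$ times its value for rank 1. The fluctuations are
$O(Ld^{-1/2}\lambda_1)=o(p\lambda_1)$, and the claim follows.

Now suppose that $p<L^3d^{-1/2}$. By (\ref{eq:X}) only ranks $r\le L^4J$ matter.
For such an $h$, the number of its neighbors in $V_j\setminus Z$ that have a
better neighbor is binomial with mean $\lesssim\sqrt d$. W.o.p.\ it is within
$d^{1/3}$ of that mean. Therefore
$$I_1(h,a)=p_a\bigl(d_h+\kappa_h+O(d^{1/3})\bigr),$$
where $d_h=|N(h)\cap V_a\setminus Z|$ and $\kappa_h$ depends only on the order
and on the edges between clusters. Given the $\kappa_h$, the $d_h$ are
independent binomials, w.o.p.\ all within $L\sqrt d$ of their mean. On such
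outcomes, add $\delta=\lceil\sqrt d/L^2\rceil$ to the first coordinate that
maximizes $d_h+\kappa_h$. This map is injective and changes probabilities by a
factor $1+O(\delta L/\sqrt d)=1+o(1)$. In its image the maximum leads by at least
$\delta$. So a.a.s.\ the maximum leads by at least $\delta$, which gives
$X_h\ge c/(L^2\sqrt d)\ge\sigma_1/L^6$.
\qed
\end{proof}

From now on we condition on the conclusions of Lemma~\ref{lem:first} and on every
node having a neighbor in $Z$. This event is determined by the order and the
edges at $Z$, and conditioning on it preserves w.o.p.\ statements. We also assume
(A), which is equivalent to $Q_{ii}>Q_{ij}$ for all $j\ne i$.

\section{Analysis of \lpa\ in the Later Rounds}\label{sec:later}
We first list the properties that persist until time $T-1$. We then couple one
round with a round on a fresh graph, and use the coupling to carry the properties
forward. The last three rounds are handled separately.

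\subsection{Regular executions}
Family $a$ \textit{rules} $V_i$ in round $t+1$ if $I_t(h_a,i)\ge(1+c)I_t(h,i)$
for every label $h$ of every other family. By (A) and Lemma~\ref{lem:first},
family $i$ rules $V_i$ in round 2. If $a$ rules $V_i$ in round $t+1$, we put
$$\Lambda=\Lambda_t(i)=I_t(h_a,i),\qquad y_h=1-I_t(h,i)/\Lambda .$$
For $t\le T-2$ we also put $\eta=L^{-1/3}$ and
$$\gamma=\sqrt{2\Lambda\log(1/\mu_{t+1})},\qquad
\theta=\Lambda+(1-\eta)\gamma,\qquad \theta^+=\Lambda+(1+\eta)\gamma .$$
These symbols always refer to the round and the cluster of the node under
discussion. Note that $\log(1/\mu_{t+1})=\Theta(L)$.

A label is \textit{top} for $V_i$ at time $t$ if $y_h\le L/\sqrt\Lambda$. Let
$W_t$ be the set of nodes whose label at time $t$ is top for some cluster, and let
$W_0=\emptyset$. A label is \textit{tight} at $x$ in a round if its count is at
least the winning count minus one. Two classes are \textit{related} if they have
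the same label and their times have the same parity.

\begin{definition}\label{def:reg}
Let $1\le t\le T-1$. The execution is \textit{regular at time $t$} if the
following hold for all $1\le u\le t$ and all labels $h$.
\begin{enumerate}
\item[(R1)] If $u\ge2$, each $V_i$ has a ruler $a$ in round $u$, and at time $u$
all nodes of $V_i\setminus Z$ hold labels of family $a$. There is a number
$A_u(i)=\Theta(L^{e_u}\mu_u/p)$, where $e_u>0$ depends only on $u$, such that
$$s_u(i):=|S_u(h_a)\cap V_i|=(1+o(1))n_iB_aA_u(i).$$
For $h$ in family $a$, the deficit $1-|S_u(h)\cap V_i|/s_u(i)$ is
$(1+o(1))A_u(i)X_h$ if $A_u(i)X_h\le1/L$, and at least $1/(2L)$ otherwise.
\item[(R2)] $|N'(x)\cap S_u(h)|\lesssim\lambda_u$ for every node $x\ne h$. If
$u\ge2$ and $h$ is top for no cluster at time $u-1$, then
$S_u(h)\subseteq Z\cup S_{u-2}(h)$.
\item[(R3)] $|W_{u-1}\cap S_u(h)|\lesssim n\mu_{u-1}$. For every earlier class
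$S$ unrelated to $S_u(h)$ we have $|S\cap S_u(h)|\lesssim n\mu_u\mu_{u-1}$.
\item[(R4)] If $u\le T-2$, $x\notin Z$, and $S$ is an earlier class unrelated to
$S_u(h)$, then $|N'(x)\cap S\cap S_u(h)|\lesssim1$.
\item[(R5)] If $u\ge2$, then in round $u$ every non-seed has winning count at
least $\theta-\sqrt\Lambda$ and has $\lesssim1$ tight labels, and $h$ is tight at
$\lesssim n\mu_u$ non-seeds.
\item[(R6)] Let $2\le u\le T-2$, $x\in S_{u-1}(h)\cap V_i\setminus Z$ and
$M=|N'(x)\cap S_u(h)|$. Then $M\le I_u(h,i)+n^{-c}\lambda_u$. If
$I_u(h,i)\ge\lambda_u$, then $M\ge I_u(h,i)+\lambda_u^{0.6}$.
\item[(R7)] $|Z\cap S_v(h)|\lesssim n\mu_v\mu_{v-1}$ for
$1\le v\le\min\{t+1,T-1\}$.
\end{enumerate}
\end{definition}

Suppose that the execution is regular at time $t$ and that $a$ rules $V_i$ in
round $t+1$. Then every class at time $t$ has size $\lesssim n\mu_t$, and
$\Lambda=\Theta(L^{e_t}\lambda_t)$, with $e_1=0$. For $h$ in family $a$,
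\begin{equation}\label{eq:y}
y_h=(1+o(1))AX_h\ \mbox{ if }AX_h\le L^{-2},\qquad
y_h\ge L^{-2}/2\ \mbox{ otherwise}.
\end{equation}
Here $A=1$ if $t=1$. If $t\ge2$, then $A$ is the average of $A_t(j)$, with weights
$p_{ij}s_t(j)$, over the clusters $V_j$ ruled by $a$ in round $t$. The other
clusters contribute only seeds. By (R7) these change $y_h$ by
$\lesssim\mu_{t-1}\ll\sigma_t$, whereas $AX_h\gtrsim\sigma_t$ for $h\ne h_a$.

\begin{lemma}\label{lem:thr}
Let $t\le T-2$ and assume (\ref{eq:y}). Let $H$ be a fresh clustered \er graph.
For $x\in V_i$ let $P_h$ be the number of $H$-neighbors of $x$ in $S_t(h)$.
\begin{enumerate}
\item[(a)] At most $L^{O(1)}/\mu_{t+1}$ labels are top for $V_i$, and they belong
to its ruler. Hence $|W_t|\lesssim n\mu_t/\mu_{t+1}\ll n$.
\item[(b)] For fixed $C$, $\Pr[P_h\ge\theta-C\sqrt\Lambda]\lesssim\mu_{t+1}$. This
probability is negligible unless $h$ is top for $V_i$.
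\item[(c)] W.o.p.\ at least four labels have $P_h\ge\theta$ and none has
$P_h>\Lambda+L\sqrt\Lambda$. With probability $1-o(1)$ none has $P_h>\theta^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
Up to factors $L^{O(1)}$, $AB_a\sqrt\Lambda$ equals $\mu_{t+1}$ and
$A\sigma_1\sqrt\Lambda$ equals $\sigma_{t+1}\ll1$. So (\ref{eq:X}) and
(\ref{eq:y}) give (a). They also give at least $L^{-O(1)}/\mu_{t+1}$ labels with
$y_h\le1/\sqrt\Lambda$. By (\ref{eq:tail}), a count with mean
$\Lambda+O(\sqrt\Lambda)$ reaches $\theta+O(\sqrt\Lambda)$ with probability
$\mu_{t+1}e^{\Theta(\eta L)}$, and reaches $\theta^+$ with probability
$\mu_{t+1}e^{-\Theta(\eta L)}$. The $P_h$ are independent, so (b) and (c) follow
from Chernoff bounds.
\qed
\end{proof}

\begin{lemma}\label{lem:base}
W.o.p.\ the execution is regular at time 1.
\end{lemma}
\begin{proof}
Only (R7) for $v=2$ needs an argument, and then $T\ge3$. Let $Z_0$ be the set of
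the $\lceil1/(pL)\rceil$ best nodes. It contains all top labels. A node of $Z_0$
has count $\Omega(d)$ for its own label and $O(\lambda_1)$ for any other, so it
takes its own label in round 2.

Let $z\in V_i$ be a seed outside $Z_0$. Consider a label $h\notin Z_0\cup\{z\}$.
Given the order, its count at $z$ is, up to $O(L^2)$, a sum of independent
indicators with mean at most $(1-c/L)Q_{ii}$. W.o.p.\ this count is below
$\Lambda$. The classes of labels in $Z_0$ are determined by the edges at $Z_0$,
and the edges from $z$ to nodes outside $Z_0$ are independent of them. So
Lemma~\ref{lem:thr}(b,c) applies to their counts, up to $O(L^2)$. Thus w.o.p.\ $z$
takes a label $h\ne z$ only if its count reaches $\theta-\sqrt\Lambda$, an event of
probability $\lesssim\mu_2$. By (\ref{eq:conc}),
$|Z\cap S_2(h)|\lesssim1+|Z|\mu_2\lesssim n\mu_2\mu_1$.
\qed
\end{proof}

\subsection{Coupling with a fresh graph}\label{sub:couple}
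From here through Lemma~\ref{lem:seeds} we fix $1\le t\le T-2$. We assume that
w.o.p.\ the execution is regular at time $t$ and every cluster has a ruler in
round $t+1$. We will show that w.o.p.\ it is regular at time $t+1$.

The \textit{history} consists of the order, the status of all pairs that meet $Z$,
all labels up to time $t$, and the edges between $S_u(h)$ and $S_{u-1}(h)$ for all
$h$ and $2\le u\le t$. Let $R$ be the set of edges that it reveals, which we call
\textit{known}. The history determines the winning count $w_u(x)$ of each node $x$
in each round $u\le t$. By induction on $u$, a graph that contains $R$ and is
correct on the pairs meeting $Z$ has this history if and only if
\begin{equation}\label{eq:cap}
|N'(x)\cap S_{u-1}(h)|\le w_u(x)-[h\mbox{ is better than }\ell_u(x)]
\end{equation}
for all $x$, $h$ and $2\le u\le t$. So, given the history, the remaining pairs have
the product law conditioned on a \textit{decreasing} event.

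By Markov's inequality we may fix a history given which the execution is w.o.p.\
regular at time $t$. Probabilities are now conditional on it. A non-edge is
\textit{blocked} if it meets $Z$ or if adding it would violate (\ref{eq:cap}).

\begin{lemma}\label{lem:couple}
There are random graphs $G_\tau,H_\tau$, $0\le\tau\le L^2$, and a random set of
\textit{rejected} pairs with the following properties.
\begin{enumerate}
\item[(a)] Each $G_\tau$ has the conditional law of the graph. Each $H_\tau$ is a
clustered \er graph, and different pairs evolve independently in $(H_\tau)$.
\item[(b)] $G_\tau\subseteq R\cup H_\tau$ for all $\tau$. W.o.p.\ every edge of
$H_{L^2}\setminus G_{L^2}$ is rejected.
\item[(c)] Given $(G_\tau)$, pairs are rejected independently, each with
probability at most $O(p)$ times the total time for which it is blocked.
\end{enumerate}
\end{lemma}
\begin{proof}
By Harris' inequality~\cite{harris}, a product law dominates its conditioning on a
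decreasing event. So we can start with $G_0\subseteq R\cup H_0$. A pair with edge
probability $q$ receives insertion requests at rate $q$ and deletion requests at
rate $1-q$. The graph $H_\tau$ obeys all requests. The graph $G_\tau$ ignores
requests for known edges, rejects insertions of blocked pairs, and obeys the rest.
Both chains are reversible for the stated laws, and the inclusion is preserved.

W.o.p.\ every pair receives a request. Then the last request of an edge of
$H_{L^2}\setminus G_{L^2}$ was a rejected insertion. For (c), generate the
insertions of each pair from two independent Poisson clocks, one used while the
pair is blocked and one used otherwise. The process $(G_\tau)$ does not depend on
clocks of the first kind.
\qed
\end{proof}

We run round $t+1$ on $G=G_{L^2}$, and define $P_h$ at a node $x$ from $H=H_{L^2}$
as in Lemma~\ref{lem:thr}. For $x\notin Z$ let $g(x)=\ell_{t-1}(x)$. The count
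$$M(x)=|N'(x)\cap S_t(g(x))|$$
is the \textit{echo} at $x$. It is determined by the history. It is zero if $t=1$,
and by (R2) it is $\lesssim\lambda_{t-2}$ unless $x\in W_{t-1}$. The \textit{ideal
choice} of $x$ is the label that wins when $g(x)$ is given count $M(x)$ and every
other label $h$ is given count $P_h$.

A label $h\ne g(x)$ is \textit{stray} at $x$ if $x$ held it at some time up to $t$,
or if a known neighbor of $x$ holds it at time $t$. It \textit{haunts} $x$ in
$G_\tau$ if it is tight at $x$ in one of the rounds $2,\ldots,t-1$ of $G_\tau$. Let
$\xi_x=\mu_t$ if $x\in W_{t-1}$, and $\xi_x=\mu_{t-1}$ otherwise. Then
$\sum_x\xi_x\lesssim n\mu_{t-1}$.

For $2\le u\le t$, let $E_\tau(x,u,h)$ be the event that $x$ has at least
$\theta-2\sqrt\Lambda$ neighbors in $S_{u-1}(h)$ in the graph $H_\tau$, where
$\theta$ and $\Lambda$ belong to round $u$. By Lemma~\ref{lem:thr}(b) it has
probability $\lesssim\mu_u$. Every known non-seed neighbor of a non-seed $x$ lies in
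one of the $O(1)$ classes $S_{v\pm1}(\ell_v(x))$ of time at most $t$. So if $x$ has
never been in a class related to $S_u(h)$, then by (R4) it has $\lesssim1$ known
neighbors in $S_{u-1}(h)$. For such $x$, (R5) shows that
\begin{equation}\label{eq:tight}
h\mbox{ is tight at $x$ in round $u$ of }G_\tau\quad\Longrightarrow\quad
E_\tau(x,u,h).
\end{equation}

\begin{lemma}\label{lem:block}
Let $x\notin Z$ and $h\ne g(x)$.
\begin{enumerate}
\item[(a)] There are $\lesssim\lambda_{t-1}$ stray labels at $x$, and each label is
stray at $\lesssim n\varepsilon_t$ nodes.
\item[(b)] For each $\tau$, w.o.p.\ the number of $w\in S_t(h)$ with $xw$ blocked in
$G_\tau$ is $\lesssim n\mu_t\xi_x+n\mu_{t-2}[h\mbox{ is stray at $x$ or haunts }x]$.
\item[(c)] W.o.p.\ the count of $h$ at $x$ in $G$ differs from $P_h$ by at most
$\lambda_t^{0.45}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By (R2), $x$ has $\lesssim\lambda_{t-1}$ known neighbors outside $S_t(g(x))$.
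The known degree of a node is $O(d)$ in $Z$, $\lesssim\lambda_t$ in
$W_{t-1}\setminus Z$, and $\lesssim\lambda_{t-1}$ elsewhere. By (R3) and (R7), the
known degrees in $S_t(h)$ sum to
$\lesssim n\mu_t\mu_{t-1}d+n\mu_{t-1}\lambda_t+n\mu_t\lambda_{t-1}=3n\varepsilon_t$.
Only $\lesssim n\mu_t$ nodes have ever held $h$.

(b) By (R7) we may assume that $w\notin Z$. Suppose that adding $xw$ violates
(\ref{eq:cap}) at $x$ in round $u$. Then $w\in S_{u-1}(h')$ for one of the
$\lesssim1$ labels $h'$ tight at $x$ in that round. If this class is unrelated to
$S_t(h)$, it accounts for $\lesssim n\mu_t\mu_{t-1}$ nodes $w$, by (R3). If it is
related, then $u\le t-1$, $h$ haunts $x$, and the class has size
$\lesssim n\mu_{t-2}$.

Suppose instead that the violation is at $w$ in round $u$. Then
$h'=\ell_{u-1}(x)$ is tight at $w$. If $S_u(h')$ is related to $S_t(h)$, then $h$
is stray at $x$, and $u\le t-2$ because $h\ne g(x)$. By (R5) there are
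$\lesssim n\mu_{t-2}$ such $w$. If the two classes are unrelated, then by (R3) all
but $\lesssim n\mu_t\mu_{t-1}$ nodes $w\in S_t(h)$ are covered by
(\ref{eq:tight}). By (\ref{eq:conc}), $E_\tau(w,u,h')$ holds for
$\lesssim n\mu_t\mu_u$ of them, and for none unless $h'$ is top at time $u-1$. For
$u=t$ the latter requires $x\in W_{t-1}$. This proves (b).

(c) By (R4), $x$ has $\lesssim1$ known neighbors in $S_t(h)$ coming from the classes
$S_{v\pm1}(\ell_v(x))$ of time $t-1$. By (R2), earlier classes and seeds give
$\lesssim\lambda_{t-2}\le\lambda_t^{4/9}$. By Fubini's theorem, w.o.p.\ the bound in
(b) holds outside a set of times of negligible measure. So there are
$\lesssim\lambda_t\xi_x+\lambda_{t-2}$ rejected pairs between $x$ and $S_t(h)$.
Finally, $\lambda_t\xi_x\le\lambda_t^{1/3}$ by (\ref{eq:scales}).
\qed
\end{proof}

Call $h\ne g(x)$ \textit{heavy} at a non-seed $x$ if its count in $G$ is at least
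$\theta-2\sqrt\Lambda$, and \textit{$H$-heavy} if $P_h\ge\theta-3\sqrt\Lambda$. By
Lemmas~\ref{lem:thr}(c) and~\ref{lem:block}(c), w.o.p.\ heavy labels are $H$-heavy.
Also, the ideal choice of $x$ and every label tight at $x$ in round $t+1$ are heavy
or equal to $g(x)$.

\begin{lemma}\label{lem:easy}
W.o.p.\ (R2)--(R5) hold for $u=t+1$.
\end{lemma}
\begin{proof}
Property (R5) follows from these remarks, Lemma~\ref{lem:thr} and (\ref{eq:conc}).
Also $S_{t+1}(h)\subseteq Z\cup S_{t-1}(h)\cup K$, where $K$ is the set of nodes at
which $h$ is $H$-heavy. W.o.p.\ $K$ is empty unless $h$ is top. For a fixed set $Y$,
w.o.p.\ $|Y\cap K|\lesssim1+|Y|\mu_{t+1}$. The same holds if $Y$ depends on the
$H$-edges at one node $x$, since these change the counts elsewhere by at most one.

For (R3) take $Y=W_t$ and $Y=S$. For (R2) let $Y$ be the neighborhood of $x$ in
$R\cup H$, which has size $O(d)$. For (R4) intersect this neighborhood with $S$. Then
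$|Y|\lesssim\lambda_t$, and $\lambda_t\mu_{t+1}=\varepsilon_{t+1}\le1$. In each case
the contribution of $S_{t-1}(h)$ is bounded by regularity at time $t$. That of $Z$ is
bounded by (R7) or by $|N'(x)\cap Z|=O(L^2)$.
\qed
\end{proof}

A non-seed $x$ is \textit{disturbed} if some heavy label $h'$ at $x$ has a count in
$G$ other than $P_{h'}$. It is \textit{$h$-disturbed} if in addition $h$ is heavy at
$x$. W.o.p.\ every undisturbed non-seed takes its ideal choice.

\begin{lemma}\label{lem:dist}
W.o.p.\ the following hold for every label $h$.
\begin{enumerate}
\item[(a)] There are $\lesssim n\mu_{t+1}\varepsilon_t$ nodes that are $h$-disturbed.
\item[(b)] Every seed has $\lesssim\lambda_{t+1}^{13/9}$ disturbed neighbors.
\item[(c)] Every $v\notin Z$ has $\lesssim1+\lambda_{t+1}\varepsilon_t$ neighbors in
$G\setminus R$ that are $h$-disturbed. It has
$\lesssim\lambda_{t-1}+\lambda_t\mu_{t+1}$ neighbors in $H\setminus G$ at which $h$ is
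heavy.
\end{enumerate}
\end{lemma}
\begin{proof}
A class $S_{u-1}(h')$ with $u\le t$ meets each class of time $t$ in
$\lesssim n\mu_t\mu_{t-1}+n\mu_{t-2}$ nodes. W.o.p.\ these contribute less than
$\sqrt\Lambda$ to any $P_h$, and the other contributions are independent of
$E_\tau(x,u,h')$. So for $m\le2$,
\begin{equation}\label{eq:joint}
\Pr[E_\tau(x,u,h')\mbox{ and $m$ given labels are $H$-heavy at }x]
\lesssim\mu_u\mu_{t+1}^m .
\end{equation}
This remains true if we condition on one given edge at $x$ being in $H$.

Given $(G_\tau)$, let $b(x,h')$ be the expected number of rejected pairs between $x$
and $S_t(h')$. A disturbed node has a heavy label that is stray, or a rejected pair
into the class of a heavy label. The conditional probability of this is at most
$$Y_x=\min\Bigl\{1,\sum_{h'\ \mathrm{heavy\ at}\ x}
\bigl([h'\mbox{ stray at }x]+b(x,h')\bigr)\Bigr\}.$$
By Lemma~\ref{lem:couple}(c) and (\ref{eq:conc}), a set $U$ determined by $(G_\tau)$
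w.o.p.\ contains $\lesssim1+\sum_{x\in U}Y_x$ disturbed nodes.

If $h'$ is not stray at $x$, then Lemma~\ref{lem:block}(b) and (\ref{eq:tight}) give,
w.o.p.,
$$b(x,h')\lesssim\lambda_t\xi_x+\lambda_{t-2}\sum_{u=2}^{t-1}
\int_0^{L^2}[E_\tau(x,u,h')]\,d\tau .$$
Insert this bound in $Y_x$ and replace heavy by $H$-heavy. We get a variable
$Y'_x\in[0,1]$ that is w.o.p.\ at least $Y_x$ and depends only on the pairs at $x$ in
$(H_\tau)$. Let $\rho_x$ be the number of top stray labels at $x$, and let
$f_x=\mu_{t+1}\rho_x+\lambda_t\xi_x$. By Lemma~\ref{lem:thr}(a,b) and
(\ref{eq:joint}),
$$E[Y'_x]\lesssim f_x,\qquad
E\bigl[Y'_x\cdot[h\mbox{ is $H$-heavy at }x]\bigr]
\lesssim\mu_{t+1}\bigl(f_x+[h\mbox{ stray at }x]\bigr).$$
Requiring also that $xv\in H$ multiplies the second bound by $O(p)$. By
Lemma~\ref{lem:block}(a), $\sum_xf_x\lesssim n\varepsilon_t$ and
$f_x\lesssim\lambda_{t-1}\mu_{t+1}+\lambda_t\mu_t\lesssim\lambda_{t+1}^{13/9}/d$.
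Applying (\ref{eq:conc}) to the corresponding sums of the $Y'_x$ proves (a), (b) and
the first half of (c).

For the second half of (c), consider the blocked pairs $xv$ in $G_\tau$. By (R5), all
but $\lesssim n\mu_{t-1}$ of them are blocked because $h'=\ell_{t-1}(v)$ is tight at
$x$ in round $t$. Then either $x$ is one of the $\lesssim n\mu_t$ nodes that have held
$h'$, or $E_\tau(x,t,h')$ holds. By (\ref{eq:joint}) and (\ref{eq:conc}), $h$ is heavy
at $\lesssim n\mu_t\mu_{t+1}$ such nodes $x$. Integrate over $\tau$ and use
Lemma~\ref{lem:couple}(c).
\qed
\end{proof}

\subsection{Analysis}\label{sub:ana}
It remains to prove (R1), (R6) and (R7). For $x\notin Z$ and $h\ne g(x)$, let
$\pi(x,h)$ be the probability that the ideal choice of $x$ is $h$. Put
$\pi(x,g(x))=0$. Suppose that $x\in V_i$ and that $a$ rules $V_i$ in round $t+1$.
Then $\pi(x,h)$ is negligible unless $h$ is top for $V_i$. Let $m_h$ be the maximum of
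$M(x)$ and of the $P_{h'}$ with $h'\notin\{h,g(x)\}$. With an independent Poisson
variable, define
$$\Psi_x(\lambda)=\Pr[\Po(\lambda)\ge m_{h_a}].$$
Let $z_h=\gamma AX_h$. For top $h$, Lemma~\ref{lem:first} and (\ref{eq:y}) give
\begin{equation}\label{eq:z}
\begin{gathered}
\gamma y_h=(1+o(1))z_h\lesssim1,\qquad r(h)\mu_{t+1}\lesssim z_h+\sigma_{t+1},\\
z_h\gtrsim\sigma_{t+1}\ \mbox{ if }h\ne h_a .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:ideal}
If $x\in V_i\setminus Z$ and $h$ is top for $V_i$, then
\begin{align}
|\pi(x,h)-\Psi_x(I_t(h,i))|&\ll\mu_{t+1}(z_h+\sigma_{t+1}),\label{eq:pi}\\
-n^{o(1)}\mu_{t+1}(z_h+\sigma_{t+1})\le\pi(x,h)-\Psi_x(\Lambda)
&\le n^{o(1)}\mu_{t+1}\sigma_{t+1}.\label{eq:pi2}
\end{align}
Moreover, w.o.p.\ every such $x$ with $g(x)=h$ takes label $h$ in round $t+1$.
\end{lemma}
\begin{proof}
Suppose that $t\ge2$, and that $g(x)$ is in family $a$ and is top or better than $h$.
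Then $y_{g(x)}\lesssim\lambda_t^{-1/2}$ by (\ref{eq:X}) and (\ref{eq:y}). So (R6) gives
$M(x)>\Lambda+2L\sqrt\Lambda$. W.o.p.\ $x$ takes label $g(x)$, and $\pi(x,h)$ and
$\Psi_x(\Lambda)$ are negligible. This proves the lemma for such $x$.

In the remaining cases $g(x)\notin\{h,h_a\}$. If $g(x)$ is in another family, or $t=1$,
then $M(x)<\Lambda$. So, outside a negligible event, $h$ can lose a tie at the maximum
only to one of the fewer than $r(h)$ better labels of its family, none of which is
$g(x)$. By (\ref{eq:tail}) each such tie has probability
$\lesssim\mu_{t+1}^2/\sqrt{\lambda_t}$. Hence
$$0\le\Pr[P_h\ge m_h]-\pi(x,h)\lesssim r(h)\mu_{t+1}^2/\sqrt{\lambda_t}.$$
Write $m_h=\max\{m,P_{h_a}\}$ and $m_{h_a}=\max\{m,P_h\}$, where $m$ is independent of
these two counts and $m\ge\theta$ w.o.p. For $y=O(L/\sqrt\Lambda)$ we have
\begin{equation}\label{eq:ratio}
\frac{\Pr[\Po(\Lambda(1-y))=s]}{\Pr[\Po(\Lambda)=s]}=(1-y)^se^{\Lambda y}
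=e^{-y(s-\Lambda)-\Theta(sy^2)} .
\end{equation}
By this and (\ref{eq:poi}), the laws of $m_h$ and $m_{h_a}$ are at total variation
distance $\lesssim\mu_{t+1}(z_h+p)$. Since $\Pr[P_h\ge\theta]\lesssim\mu_{t+1}$, another
use of (\ref{eq:poi}) gives
$$|\Pr[P_h\ge m_h]-\Psi_x(I_t(h,i))|\lesssim\mu_{t+1}(p+\mu_{t+1}z_h).$$
Finally, $0\le\Psi_x(\Lambda)-\Psi_x(I_t(h,i))\lesssim\mu_{t+1}z_h$ by (\ref{eq:ratio}).
These three estimates, (\ref{eq:z}) and $p\ll\mu_{t+1}\le\sigma_{t+1}\ll1$ give
(\ref{eq:pi}) and (\ref{eq:pi2}).
\qed
\end{proof}

\begin{lemma}\label{lem:prof}
W.o.p.\ (R1) holds for $u=t+1$, with $A_{t+1}(i)=\gamma A$.
\end{lemma}
\begin{proof}
The stated order of $A_{t+1}(i)$ holds with $e_{t+1}=(3e_t+1)/2$. A non-seed
$x\in V_i$ takes a top label, or takes $g(x)$ with $M(x)>\Lambda$. By (R6), in both
cases the label is in family $a$.

Let $\Psi=\sum_{x\in V_i\setminus Z}\Psi_x$. Then
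$\Psi(\lambda)=\sum_s\Pr[\Po(\lambda)=s]\,U(s)$, where
$U(s)=\sum_x\Pr[m_{h_a}\le s]$. By Lemma~\ref{lem:thr}(c), $U(s)$ is negligible for
$s<\theta$. It is at least $n_i/2$ for $s\ge\theta^+$, because $M(x)<\Lambda$ outside
$W_{t-1}$. Hence $\Psi(\Lambda)\gtrsim n\mu_{t+1}$. Moreover, if $s$ is drawn with
probability proportional to $\Pr[\Po(\Lambda)=s]\,U(s)$, then
$E|s-\Lambda-\gamma|=o(\gamma)$ by (\ref{eq:tail}). Now (\ref{eq:ratio}) gives, for
top $h$,
\begin{equation}\label{eq:amp}
\frac{\Psi(I_t(h,i))}{\Psi(\Lambda)}
\begin{cases}=e^{-(1+o(1))z_h}&\mbox{if }z_h=O(1),\\
\le e^{-(1-o(1))z_h}+n^{-\omega(1)}&\mbox{always.}\end{cases}
\end{equation}

Combine (\ref{eq:conc}), Lemma~\ref{lem:dist}(a), Lemma~\ref{lem:ideal} and (R7). The
relative errors $(n\mu_{t+1})^{-1/2}$, $\varepsilon_t$ and $\mu_t$ are all
$\ll\sigma_{t+1}$. So for top $h$,
\begin{equation}\label{eq:size}
\begin{split}
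|S_{t+1}(h)\cap V_i|={}&\Psi(I_t(h,i))+|S_{t-1}(h)\cap V_i\setminus Z|\\
&+O\bigl(n^{1-c}\mu_{t+1}(z_h+\sigma_{t+1})\bigr).
\end{split}
\end{equation}
The middle term is $\ll n\mu_{t+1}$. Its values for $h$ and $h_a$ differ by
$\lesssim n\mu_{t-1}(z_h+\sigma_{t+1})$. This follows from (\ref{eq:basin}) if $t=2$,
and from (R1) and (R7) if $t\ge3$; for $t=1$ the term is zero. Since
$z_h\gtrsim\sigma_{t+1}$ for $h\ne h_a$, (\ref{eq:amp}) and (\ref{eq:size}) give the
required deficit for top labels. A label that is not top has
$\lesssim n\mu_{t-1}+n\mu_{t+1}\mu_t\ll n\mu_{t+1}$ holders in $V_i$, so its deficit is
$1-o(1)$.

It remains to find $s_{t+1}(i)=(1+o(1))\Psi(\Lambda)$. All nodes of $V_i$ outside
$Z\cup W_{t-1}$ take top labels. Sum (\ref{eq:size}) over the $\lesssim1/\mu_{t+1}$ top
labels. By (\ref{eq:X}), $z_h=(1+o(1))\gamma AB_ar(h)+o(1)$, and $\gamma AB_a=o(1)$. So
(\ref{eq:amp}) yields
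$$n_i=(1+o(1))\Psi(\Lambda)\sum_{r\ge1}e^{-\gamma AB_ar}
=(1+o(1))\frac{\Psi(\Lambda)}{\gamma AB_a},$$
as required.
\qed
\end{proof}

\begin{lemma}\label{lem:echo}
W.o.p.\ (R6) holds for $u=t+1$.
\end{lemma}
\begin{proof}
We may assume that $t+1\le T-2$. Then $\lambda_t^{9/4}=\lambda_{t+2}\le d$, and so
$\lambda_{t+1}\varepsilon_t\le\lambda_t\cdot\lambda_t^{13/6}/d\ll\lambda_t$. Fix
$v\in S_t(h)\cap V_i\setminus Z$. Let $I=\sum_{x\notin Z,\,x\ne v}p_{xv}\pi(x,h)$, where
$p_{xv}$ is the probability of the edge $xv$. By (\ref{eq:conc}) and
Lemma~\ref{lem:dist}(a),
$$|I-I_{t+1}(h,i)|\lesssim\sqrt{\lambda_{t+1}}+\lambda_{t+1}\varepsilon_t+\lambda_{t-1}
\ll\lambda_t .$$
Let $\widehat M$ be the number of non-seed $H$-neighbors $x$ of $v$ with $g(x)\ne h$
and ideal choice $h$. Given the other counts at $x$, label $h$ wins exactly when $P_h$
reaches some threshold, which w.o.p.\ is at least $\theta$. The edge $xv$ supplies one
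unit of $P_h$. By (\ref{eq:tail}), conditioning on $xv\in H$ therefore multiplies
$\pi(x,h)$ by $1+\lambda_t^{-1/2}n^{\pm o(1)}$, up to a negligible additive error. By
(\ref{eq:conc}), w.o.p.
$$\widehat M=I\,\bigl(1+\lambda_t^{-1/2}n^{\pm o(1)}\bigr)\pm n^{o(1)}\lambda_t^{3/4}.$$
Let $M=|N'(v)\cap S_{t+1}(h)|$. Lemma~\ref{lem:dist}(c) gives
$M\ge\widehat M-n^{-c}\lambda_t$; here we discard the $\lesssim1+p\lambda_t$ edges of
$H\cap R$ at $v$. It also gives $M\le\widehat M+n^{o(1)}\lambda_t$, since $v$ has
$\lesssim\lambda_t$ neighbors that are known or lie in $S_{t-1}(h)$. Both claims follow,
because $\lambda_{t+1}\lambda_t^{-1/2}=\lambda_t=\lambda_{t+1}^{2/3}$.
\qed
\end{proof}

The edges of a seed are all known, so we control its choice through the random choices
that its neighbors made one round earlier.

\begin{lemma}\label{lem:seeds}
If $t+2\le T-1$, then w.o.p.\ $|Z\cap S_{t+2}(h)|\lesssim n\mu_{t+2}\mu_{t+1}$ for all $h$.
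\end{lemma}
\begin{proof}
Write $\lambda=\lambda_{t+1}$. Up to logarithms the claimed bound is
$|Z|\lambda\mu_{t+2}$, so we may assume that $\lambda\mu_{t+2}<1$, that is,
$\lambda^{5/2}<d$. Fix a seed $z$. For $h\ne z$ let $C_h$ be the number of
$x\in N(z)\setminus Z$ with $g(x)\ne h$ and ideal choice $h$.

Call a non-seed $x$ \textit{free} if $M(x)\le\theta^+$. A free node has
$\Psi_x(\Lambda)\gtrsim\mu_{t+1}$. Any other non-seed lies in $W_{t-1}$, and its ideal
choice is $g(x)$ with probability $1-o(1)$. By (R2), only
$\lesssim\lambda_{t-1}/\mu_t\ll d$ neighbors $x\in W_{t-1}$ of $z$ have $g(x)\ne z$.
Suppose that less than a quarter of $N(z)$ is free. Then by (\ref{eq:conc}) and
Lemma~\ref{lem:dist}(b), w.o.p.\ most of $N'(z)$ holds label $z$ at time $t+1$. So $z$
takes its own label, and this adds at most one seed to each class.

Suppose now that at least a quarter of $N(z)$ is free. For each family, sum
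$\Psi_x(\Lambda)$ over the $x\in N(z)\setminus Z$ in the clusters that it rules in round
$t+1$. Let $m$ be the largest sum, attained by family $a$. Then
$m=\lambda n^{\pm o(1)}$. Let $\mathcal H$ consist of the
$\lceil\lambda^{-0.01}/\mu_{t+2}\rceil$ best labels of family $a$ other than $z$. We have
$\sigma_{t+1}=\sigma_{t+2}/\sqrt\lambda\ll1/\sqrt\lambda$. The labels in $\mathcal H$ are
top, with $z_h\ll1/\sqrt\lambda$. So (\ref{eq:pi2}) gives
\begin{equation}\label{eq:means}
E[C_h]\le m+o(\sqrt m)\ \mbox{ for all }h\ne z,\qquad
E[C_h]=m+o(\sqrt m)\ \mbox{ for }h\in\mathcal H.
\end{equation}

Expose the $H$-edges inside $N(z)$. By (R2) they w.o.p.\ contribute less than
$\sqrt\Lambda$ to each $P_h$ with $h\ne z$. The conditional probability that a node
contributes to $C_h$ is then still $\lesssim\mu_{t+1}$, and it depends only on the
exposed edges at that node. By (\ref{eq:conc}), applied to these probabilities after
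truncation and rescaling, the mean of $C_h$ moves by
$\lesssim\mu_{t+1}\sqrt d\ll\sqrt\lambda$. So (\ref{eq:means}) persists, and the ideal
choices in $N(z)$ are now independent.

Define $\zeta$ by $e^{-\zeta^2/2}=\lambda^{0.98}\mu_{t+2}$, so that
$\zeta=\Theta(\sqrt L)$. By (\ref{eq:tail}), the expected number of $h\in\mathcal H$
with $C_h\ge m+\zeta\sqrt m$ is $\gtrsim\lambda^{0.97}$. When balls fall into bins
independently, the bin loads are negatively associated, and Chernoff bounds apply to the
number of loads above a threshold~\cite{dr}. So w.o.p.\ there are
$\gtrsim\lambda^{0.97}$ such labels. By Lemma~\ref{lem:dist}(b), only
$\lesssim\lambda^{17/18}$ labels lose more than $\sqrt m$ to disturbed nodes. Hence the
winning count of $z$ in round $t+2$ is at least $m+(\zeta-1)\sqrt m$.

Seeds and nodes with $g(x)=h$ add $\lesssim\lambda_{t-1}\ll\sqrt\lambda$ to the count of
a label $h\ne z$ at $z$. So $z$ takes label $h$ only if it has an $h$-disturbed neighbor,
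or $C_h\ge m+(\zeta-2)\sqrt m$. Every node has $O(L^2)$ neighbors in $Z$. Thus the first
case covers $\lesssim n\mu_{t+1}\varepsilon_t\le n\mu_{t+1}\mu_{t+2}$ seeds. The second
has probability $\lesssim\lambda\mu_{t+2}$, and each pair of $H$ affects it for $O(L^2)$
seeds $z$. Now apply (\ref{eq:conc}).
\qed
\end{proof}

This completes the step from time $t$ to time $t+1$. For the last rounds we use a
property that holds for all sets at once.

\begin{lemma}\label{lem:mix}
Let $\Delta\le\lambda$ satisfy $\Delta^2/\lambda\gg1$. W.o.p., for every set $S$ with
$p|S|\le\lambda$, there are at most $2L^2|S|\lambda/\Delta^2$ nodes $x$ for which
$|N(x)\cap S|$ differs from its expectation by more than $\Delta$.
\end{lemma}
\begin{proof}
Fix $S$ and a set $Y$ of $m=\lfloor L^2|S|\lambda/\Delta^2\rfloor+1$ nodes. The sum
$\sum_{x\in Y}|N(x)\cap S|$ is a sum of independent variables in $[0,2]$, with mean
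$O(m\lambda)$. It deviates from its mean by $m\Delta$ with probability at most
$2\exp(-cm\Delta^2/\lambda)\le\exp(-cL^2(|S|+m))$. Take a union bound over $S$ and $Y$.
\qed
\end{proof}

\begin{theorem}\label{thm:main}
Consider a clustered \er graph satisfying (\ref{eq:model}), with
$\alpha_T<\alpha<\alpha_{T-1}$. Suppose that (A) holds.
\begin{enumerate}
\item If (B) and (C) hold, then a.a.s.\ the classes after round $T+2$ are exactly
$V_1,\ldots,V_k$, and no label changes afterwards. Up to time $T-1$ every class has
$o(n)$ nodes.
\item Let $k=2$. Suppose that each inequality in (B) and (C) either holds or is
reversed, and that at least one is reversed. Then a.a.s.\ all $n$ nodes have the same
label after round $T+2$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:base}, \ref{lem:easy} and \ref{lem:prof}--\ref{lem:seeds}, the
execution is w.o.p.\ regular up to time $T-1$, provided that every cluster has a ruler
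in each round. We determine the rulers inductively.

Let $2\le t\le T-1$, and suppose that every family rules its own cluster in rounds
$2,\ldots,t$. This is true for $t=2$. By Lemma~\ref{lem:prof},
\begin{align*}
p_is_2(i)&=(1+o(1))\,p_in_iB_i\sqrt{2Q_{ii}\log(1/\mu_2)}
=(1+o(1))\,\Gamma_i\sqrt{2\log(1/\mu_2)},\\
p_is_{u+1}(i)&=(1+o(1))\,(p_is_u(i))^{3/2}\sqrt{2\log(1/\mu_{u+1})}\qquad(2\le u<t).
\end{align*}
The logarithmic factors do not depend on $i$. At time $t$, the largest intensity in
$V_i$ is $(1+o(1))p_is_t(i)$ for family $i$, and $p's_t(j)+o(\lambda_t)$ for family
$j\ne i$. The ratio of the second to the first is
$$\frac{p'}{p_j}\Bigl(\frac{\Gamma_j}{\Gamma_i}\Bigr)^{(3/2)^{t-2}}+o(1).$$
So if (B) holds, every family rules its own cluster in rounds $2,\ldots,T$.

Suppose instead that $k=2$ and that (B) is first reversed at $s=t-2$, for the pair
$(i,j)$. Then $\Gamma_j>\Gamma_i$, so family $j$ rules both clusters in round $t+1$. By
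(R1) and (R7), family $i$ is then held only by a few seeds. Hence family $j$ rules both
clusters in every round from $t+1$ to $T$.

Now consider round $T$. By (\ref{eq:y}) and Lemma~\ref{lem:first}, in each cluster the
intensity of its ruler's leader exceeds every other intensity by
$\gtrsim\sigma_{T-1}\lambda_{T-1}$. Apply Lemma~\ref{lem:mix} to every class of time
$T-1$, with $\lambda=n^\delta\lambda_{T-1}$ and
$\Delta=n^{-\delta}\sigma_{T-1}\lambda_{T-1}$. For a small fixed $\delta>0$ we have
$\Delta^2/\lambda=n^{-3\delta}\sigma_T^2\gg1$. The class sizes sum to $n$. So in round
$T$ every node outside a set $S$ of size $\ll n$ takes the leader of its cluster's ruler.

Apply Lemma~\ref{lem:mix} to $S$, with $\lambda=d$ and $\Delta=d/L$. All but
$\lesssim n/d\ll d$ nodes have $o(d)$ neighbors in $S$. Recall that a node of $V_i$ has
$n_jp_{ij}+o(d)$ neighbors in $V_j$. If (B) and (C) hold, it follows that in round $T+1$
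all but $o(d)$ nodes take the leader of their own cluster. By (C) again, all nodes do so
in round $T+2$ and in every later round. The classes at a time $t\le T-1$ have size
$\lesssim n\mu_t\ll n$. This proves part 1.

In part 2, if some inequality in (B) is reversed, then both clusters follow the same
leader $h_j$ in round $T$. Otherwise (C) is reversed for some $(i,j)$, and then
$n_jp_j>n_jp'>n_ip_i>n_ip'$, each by a constant factor. In either case all but $o(d)$
nodes take $h_j$ in round $T+1$, and all nodes take it in round $T+2$.
\qed
\end{proof}

We illustrate the theorem with three cases. If all clusters have the same size and
density $p$, then the $\Gamma_i$ are equal, and (A), (B) and (C) all reduce to $p'<p$.
So \lpa\ succeeds for every $p'\le(1-\epsilon)p$. For $k\ge3$ this includes graphs in
which most neighbors of every node lie outside its cluster.

If $k=2$ and $p_1=p_2$, then (A) is the same as (C). When (C) is reversed, a.a.s.\ $\Pi$
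is not even a fixed point of the algorithm. So, apart from cases of equality, \lpa\
recovers $\Pi$ if and only if (B) and (C) hold.

Finally, take clusters of sizes $n/3$ and $2n/3$, with $p_1=p_2=p$ and $p'=0.3p$. Then
(A) and (C) hold, and $\Gamma_1/\Gamma_2\approx0.565$. The left side of (B) is about
$0.565$, $0.425$ and $0.277$ for $s=0,1,2$. Hence, for admissible $\alpha$, \lpa\
recovers both clusters if $\alpha>19/34$ and merges them if $1/2<\alpha<19/34$. The
partition $\Pi$ is stable in both cases. In the second, the classes of the larger cluster
grow faster and invade the smaller cluster before it has settled.

For $\alpha>3/4$ our bound is four rounds, while the theorem of~\cite{kps} states two.
Two rounds cannot give the exact partition when $p\to0$: as in the proof of
Lemma~\ref{lem:base}, the two best nodes of a cluster both take their own labels in
round 2.

\section{Future Work}
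Our proof says nothing at the exponents $\alpha_t$. There the lead of the largest class
is of the same order as the noise in a node's counts, and we expect the outcome for
$p'=\Theta(p)$ to be random in part of this window. We have also not determined what
happens when (A) is reversed but (C) holds, or how quickly $p'/p$ may tend to 1 for
identical clusters.

The argument needs $np^2$ to be polynomially large, so that ties are rare and the number
of rounds is bounded. Finding the tolerated inter-cluster density for $\alpha\le1/2$, or
for a growing number of clusters, will require further ideas.

\end{document}
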